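# Exact step size conditions for weak and strong convergence in split feasibility problems with total quasi-asymptotically nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which step sizes make the split feasibility algorithm of Wang et al. [Fixed Point Theory Appl. 2012:151] converge on every consistent problem given by two uniformly Lipschitzian, demi-closed, total quasi-asymptotically nonexpansive mappings in Hilbert spaces. The two normalized step sizes are assumed to be bounded away from 1. They may vary independently and may vanish, and the exponents of the mappings are arbitrary. The asymptotic errors need only be summable after multiplication by the steps, and an integral condition replaces quadratic growth of the gauge function.

We give a necessary and sufficient condition for weak convergence, which couples the two step sequences. When the step in the range space satisfies this condition, as in the original algorithm, we also give a necessary and sufficient series test for strong convergence under semi-compactness. The two criteria are different. The results extend the main theorem of Wang et al. and also cover total asymptotically strict pseudocontractions, with a correspondingly smaller upper bound on the steps.

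**Keywords:** split feasibility problem; total quasi-asymptotically nonexpansive mapping; step size; demi-closedness; semi-compactness

## 1 Introduction

In what follows, $H_1,H_2$ are real Hilbert spaces and $F(G)$ is the fixed point set of a mapping $G$. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

The split feasibility problem goes back to Censor and Elfving [1] and Byrne [2]. Its fixed point form, studied by Censor and Segal [3] and Moudafi [4], asks for a point of
$$\Gamma=\{x\in F(S):Ax\in F(T)\},\tag{1.1}$$
where $S:H_1\to H_1$, $T:H_2\to H_2$, and $A:H_1\to H_2$ is a nonzero bounded linear operator. We consider the iteration
$$u_n=x_n+\frac{\beta_n}{\|A\|^2}A^*(T^{k_n}Ax_n-Ax_n),\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^{k_n}u_n,\tag{1.2}$$
with $\alpha_n,\beta_n\in[0,1]$ and positive integers $k_n$.

Wang et al. [5] treated total quasi-asymptotically nonexpansive mappings with $k_n=n$, constant $\beta_n\in(0,1)$, and $0<\liminf\alpha_n\le\limsup\alpha_n<1$. They proved weak convergence, and strong convergence when $S$ is semi-compact. Related theorems for total asymptotically strict pseudocontractions appear in [6, 7], and a different, strongly convergent algorithm appears in [8]. For quasi-nonexpansive mappings without powers, see [9].

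The convergence theorems for (1.2) with $k_n=n$ that are known to us keep the steps away from zero, as in Schu's work on one mapping [10]. This allows two consecutive powers to be compared. Without powers, the Mann iteration of a nonexpansive mapping needs only $\sum\alpha_n(1-\alpha_n)=\infty$ [11]. With powers, such a condition is insufficient, because $S^{k_n}$ can nearly fix a point that $S$ moves far.

Our aim is to find the exact conditions for (1.2), for uniformly Lipschitzian mappings and steps bounded away from 1. Theorem 3.1 gives sufficient conditions for the two conclusions of [5], and Theorem 3.2 proves their necessity for the class as a whole. In the strong convergence criterion, $\{\beta_n\}$ is assumed to satisfy the weak convergence condition, which is automatic in the setting of [5].

Two consequences for $k_n=n$ illustrate the criteria.

- Let $\beta_n$ be constant, and let $\alpha_n=1/2$ for odd $n$ and $\alpha_n=0$ for even $n$. Then the strong convergence statement of [5] remains true, but the weak convergence statement becomes false.
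- Let $\alpha_n=\beta_n=1/2$ on the triangular numbers and $0$ elsewhere. Then weak convergence holds. It can fail if the missing $T$-steps are restored, so that $\beta_n\equiv1/2$. Thus the split algorithm cannot be analyzed by testing each step sequence on its own one-mapping iteration.

Several tools have precedents. The condition for weak convergence resembles persistent excitation in adaptive control [12]. Lemma 2.6 uses a finite form of the translation averaging of Aharoni, Maurey and Mityagin [13]. The radius in Lemma 2.7 is modelled on the critical radius of a Schrödinger potential [14]. The counterexamples prescribe an orbit and extend it by Kirszbraun's theorem, as do Genel and Lindenstrauss [15]. Their orbits move slowly through an orthonormal sequence, as in Hundal's example [16].

## 2 Preliminaries

**Definition 2.1** Let $\kappa\in[0,1)$, let $\nu_n,\mu_n\ge0$ tend to zero, and let $\zeta:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\zeta(0)=0$. We consider self-mappings $G$ of a Hilbert space $H$ such that $F(G)\ne\emptyset$ and
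$$\|G^nx-q\|^2\le\|x-q\|^2+\kappa\|G^nx-x\|^2+\nu_n\zeta(\|x-q\|)+\mu_n\tag{2.1}$$
for all $x\in H$, $q\in F(G)$ and $n\ge1$. If $\kappa=0$, then $G$ is *total quasi-asymptotically nonexpansive*. If also $\nu_n=\mu_n=0$, then $G$ is *quasi-nonexpansive*.

**Definition 2.2** A mapping $G:H\to H$ is

1. *uniformly $L$-Lipschitzian* if every power $G^n$ is $L$-Lipschitzian (we take $L\ge1$);
2. *demi-closed at the origin* if $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$ imply $Gx=x$;
3. *semi-compact* if every bounded sequence with $x_n-Gx_n\to0$ has a norm convergent subsequence.

**Proposition 2.3** *If $G$ satisfies (2.1), then for $q\in F(G)$,*
$$2\langle x-q,G^nx-x\rangle\le-(1-\kappa)\|G^nx-x\|^2+\nu_n\zeta(\|x-q\|)+\mu_n.\tag{2.2}$$
*If $G$ is also continuous, then $F(G)$ is closed and convex.*

*Proof* Expanding the left side of (2.1) gives (2.2). Let $x$ be a convex combination of two fixed points. The same combination of the two inequalities (2.2) has left side zero. Hence $G^nx\to x$, and continuity gives $Gx=x$. Closedness also follows from continuity. □

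We now define the conditions on the steps. An *interval* of indices is a set of consecutive positive integers. For a sequence $a=\{a_n\}$, write $a(I)=\sum_{n\in I}a_n$. Fix $\{k_n\}$, $\alpha=\{\alpha_n\}$ and $\beta=\{\beta_n\}$, and put
$$w_n=\alpha_n+\beta_n.$$

**Definition 2.4** Let $a$ be either $\alpha$ or $\beta$, and let $0<\varepsilon\le2$. For a finite interval $I$ and an arbitrary interval $J$, set
$$\operatorname{rot}_\varepsilon(a,I)=\min\Big\{\sum_{n\in I}a_n|1-z^{k_n}|^2:\ z\in\mathbb C,\ |z|=1,\ |1-z|\ge\varepsilon\Big\},$$
$$\operatorname{cap}_\varepsilon(a,J)=\sup\sum_i\min\Big\{\operatorname{rot}_\varepsilon(a,I_i),\frac1{w(I_i)}\Big\}.$$
The supremum is over finite families of pairwise disjoint finite intervals $I_i\subset J$, and $1/0=\infty$.

1. The sequence $a$ is *nonresonant* if $\operatorname{cap}_\varepsilon(a,\mathbb N)=\infty$ for every $\varepsilon$.
2. It is *uniformly nonresonant* if $\sum a_n=\infty$ and, for every $\varepsilon$, there is $K>0$ such that every finite interval $J$ satisfies
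$$a(J)\ge K\quad\Longrightarrow\quad\operatorname{cap}_\varepsilon(a,J)\ge1/K.$$

Both properties depend on the other step sequence through $w$.

**Remark 2.5** The functions $\operatorname{rot}_\varepsilon$ and $\operatorname{cap}_\varepsilon$ are monotone and superadditive in the interval, and nondecreasing in $\varepsilon$. In particular, uniform nonresonance implies nonresonance, and $\operatorname{cap}_\varepsilon(a,J)\le\operatorname{rot}_\varepsilon(a,J)$ for finite $J$.

Each term defining $\operatorname{cap}_\varepsilon$ is at most $\min\{4w(I_i),1/w(I_i)\}\le2$. Thus, if $\operatorname{cap}_\varepsilon(a,\mathbb N)=\infty$, then $\operatorname{cap}_\varepsilon(a,[n,\infty))=\infty$ for every $n$. Otherwise superadditivity gives $\operatorname{cap}_\varepsilon(a,[n,\infty))\to0$.

The next lemma compares a nonlinear mapping, along a short path, with rotations of the plane.

**Lemma 2.6** *Given $L\ge1$ and $B,\delta>0$, there are $\varepsilon,c>0$ with the following property. Let $G$ be uniformly $L$-Lipschitzian with a fixed point $p$, and let $I$ be a finite interval. Suppose that points $v_n$, $n\in I$, satisfy*
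$$\|v_n-p\|\le B,\qquad\|Gv_n-v_n\|\ge\delta,\qquad\Lambda:=\sum_{n,n+1\in I}\|v_{n+1}-v_n\|\le c.$$
*Then*
$$c\operatorname{rot}_\varepsilon(a,I)\le\sum_{n\in I}a_n\|G^{k_n}v_n-v_n\|^2.$$

*Proof* Put
$$\eta=\frac\delta{32L},\qquad\varepsilon=\min\Big\{2,\frac\eta{2LB}\Big\},\qquad N_0=\max\Big\{2,\frac{64L^2B}\delta\Big\},$$
and assume $\Lambda\le\eta/(8L)$. Write $v=v_{\min I}$ and $d_n(k)=\|G^kv_n-v_n\|$. Let $N_*$ be the least $m\ge1$ with $\|G^{m+1}v-G^mv\|<\delta/(4L)$, or $\infty$ if there is none. We claim that
$$\min\{1,k/N_*\}\le8L^2d_n(k)/\delta\qquad(n\in I,\ k\ge1).\tag{2.3}$$

Only finite $N_*$ needs consideration. If $k\ge N_*$, then $\|G^{k+1}v_n-G^kv_n\|\le\delta/4+2L\Lambda\le\delta/2$. Hence $\delta\le(1+L)d_n(k)+\delta/2$, so $d_n(k)\ge\delta/(4L)$. If $k<N_*$, take $j=\lceil N_*/k\rceil\le2N_*/k$ and use $\delta/(4L)\le d_n(jk)\le jLd_n(k)$. This proves (2.3).

If $N_*<N_0$, then (2.3) bounds every $d_n(k)$ below by $\delta/(8L^2N_0)$, and the lemma follows from $\operatorname{rot}_\varepsilon(a,I)\le4a(I)$. Otherwise, take $N=N_*$ if $N_*$ is finite, and any integer $N\ge N_0$ if it is infinite. For $m\in\mathbb Z$, define
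$$\varphi(m)=\frac{\max\{0,\min\{m,N-m\}\}}N,\qquad f_n(m)=N^{-1/2}\varphi(m)(G^mv_n-p),$$
where $G^m=\mathrm{Id}$ for $m\le0$. In $\ell^2(\mathbb Z;H)$ we have $\|f_n\|\le LB$ and $\|f_{n+1}-f_n\|\le L\|v_{n+1}-v_n\|$. Moreover,
$$\sqrt N\,[f_n(m+k)-f_n(m)]=\varphi(m)(G^{m+k}v_n-G^mv_n)+[\varphi(m+k)-\varphi(m)](G^{m+k}v_n-p).$$
The last term is nonzero for at most $2N$ values of $m$. Therefore
$$\|f_n(\cdot+k)-f_n\|\le Ld_n(k)+2LB\min\{1,k/N\}.\tag{2.4}$$
Since $\sum_m\varphi(m)^2\ge(N^2-1)/(12N)\ge N/16$, the same identity gives, for $f=f_{\min I}$,
$$\|f(\cdot+1)-f\|\ge\frac\delta{16L}-\frac{2LB}N\ge\eta.\tag{2.5}$$

Complexify $H$, and put $\hat f_n(z)=\sum_mf_n(m)z^{-m}$ on the unit circle with normalized arc length. Let $\mathcal A$ be the arc $|1-z|\ge\varepsilon$. Parseval's identity and (2.5) give $\eta\le\varepsilon LB+2\|\hat f\|_{L^2(\mathcal A)}$, so $\|\hat f\|_{L^2(\mathcal A)}\ge\eta/4$.

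For $g(z)=\min_{n\in I}\|\hat f_n(z)\|$, we have
$$\|\hat f(z)\|\le g(z)+\sum_{n,n+1\in I}\|\hat f_{n+1}(z)-\hat f_n(z)\|.$$
Minkowski's inequality yields $\|g\|_{L^2(\mathcal A)}\ge\eta/4-L\Lambda\ge\eta/8$. Consequently,
$$\frac{\eta^2}{64}\operatorname{rot}_\varepsilon(a,I)\le\int_{\mathcal A}g(z)^2\sum_{n\in I}a_n|1-z^{k_n}|^2\le\sum_{n\in I}a_n\|f_n(\cdot+k_n)-f_n\|^2.$$
Apply (2.4). Then use (2.3) if $N_*<\infty$, and let $N\to\infty$ otherwise. □

The remaining two lemmas are used only for the converse theorem. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

Assume $\sum w_n=\infty$, and put $t_n=\sum_{i<n}w_i$. We regard the $n$th $T$-step as occupying the time $[t_n,t_n+\beta_n]$, and the $n$th $S$-step as occupying $[t_n+\beta_n,t_{n+1}]$. Let $\theta_n$ be the starting time of the $n$th $a$-step: $\theta_n=t_n$ if $a=\beta$, and $\theta_n=t_n+\beta_n$ if $a=\alpha$. Set $I(s,s')=\{n:s<\theta_n<s'\}$. Then $w(I(s,s'))\le s'-s+2$.

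**Lemma 2.7** *Let $M\ge20$, and let $J$ be an interval with $w(J)\ge5M$ and $\operatorname{cap}_\varepsilon(a,J)\le1/M$. Put $t_-=t_{\min J}$ and $t_+=t_-+w(J)$. There are times $\sigma_0<\sigma_1<\dots<\sigma_{P+1}$ in $(t_-,t_+)$, with gaps at least 1 and $\sigma_1=t_-+M$, such that*
$$\sum_{i=0}^P\frac1{\sigma_{i+1}-\sigma_i}+\sum_{i=1}^P\operatorname{rot}_\varepsilon\big(a,I(\sigma_{i-1},\sigma_{i+1})\big)\lesssim\frac1M.\tag{2.6}$$
*If $J$ is infinite, the sequence of times is infinite ($P=\infty$). Otherwise $\sigma_P>t_+-2M$.*

*Proof* For $t\in(t_-,t_+)$, put $b(t)=\frac12\min\{t-t_-,t_+-t\}$ and
$$r(t)=\sup\{r\in(0,b(t)]:\operatorname{rot}_\varepsilon(a,I(t-r,t+r))\le1/r\}>0.$$
Every radius below $r(t)$ is admissible. If $r$ is admissible at $t$ and $r>|t-t'|$, then $r-|t-t'|$ is admissible at $t'$. Thus $r(\cdot)$ is 1-Lipschitzian.

Call $t$ *critical* if $r(t)<b(t)$. In that case $I=I(t-2r(t),t+2r(t))$ lies in $J$, and
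$$\min\{\operatorname{rot}_\varepsilon(a,I),1/w(I)\}\ge\frac1{4r(t)+2}.\tag{2.7}$$
It follows that $r(t)\ge M/5\ge4$ throughout $[t_-+M,t_+-M]$.

Starting from $\sigma_1=t_-+M$, define $r_i=r(\sigma_i)$ and $\sigma_{i+1}=\sigma_i+r_i/4$ as long as $\sigma_i\le t_+-M$. Let $P$ be the last such index, and put $\sigma_0=\sigma_1-r_1/4$. Since $r\le b$, all these times lie in $(t_-,t_+)$. For finite $J$, we also have $\frac78(t_+-\sigma_P)\le t_+-\sigma_{P+1}<M$.

By the Lipschitz property, $(\sigma_{i-1},\sigma_{i+1})\subset(\sigma_i-r_i/2,\sigma_i+r_i/2)$. The corresponding rot term in (2.6) is therefore at most $2/r_i$. It remains to prove $\sum1/r_i\lesssim1/M$.

Consider any finite set of the nodes $\sigma_i$, $1\le i\le P$. Examine its critical nodes in order of increasing $r_i$. Retain a node if $(\sigma_i-2r_i,\sigma_i+2r_i)$ misses the intervals already retained. By (2.7), the retained nodes satisfy $\sum1/r_i\le5/M$. Add the finite endpoints $t_\pm$ to the retained list, each with radius $M/2$.

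Every node under consideration can now be assigned a retained center $\sigma$, with radius $r$, such that $r\le r_i$ and $|\sigma_i-\sigma|\le4r_i$. The nodes assigned to one center satisfy
$$\sum\frac1{r_i}=4\sum\int_{\sigma_i}^{\sigma_{i+1}}\frac{dt}{r_i^2}\le4\int_{\mathbb R}\min\Big\{\frac1{r^2},\frac{25}{|t-\sigma|^2}\Big\}dt=\frac{80}r.$$
Summing over the centers completes the proof. □

A *slow path* in a Hilbert space $Y$ is a continuous map $m$ from $[0,\infty)$ to the unit sphere that is stationary except on nonoverlapping intervals of lengths $\ell_i\ge1$. On each of these, it traverses a quarter of a great circle at constant speed. Let $e_0,e_1,\dots$ be the standard basis of real $\ell^2$, and put
$$Z=\{te_i:t\ge0,\ i\ge0\}.$$

**Lemma 2.8** *There is an absolute constant $\eta_0>0$ with the following property. Let $0\le\lambda_j\le\bar\lambda<1$, with $\tau_j:=\sum_{i<j}\lambda_i\to\infty$. Let $l_j$ be positive integers, $W_j$ linear isometries of $Y$, and $m$ a slow path such that*
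$$\sum_i\frac1{\ell_i}+\sum_j\lambda_j\|W_jm(\tau_j)-m(\tau_j)\|^2\le\eta_0.\tag{2.8}$$
*Then there are a diagonal operator $\Delta$ on $\ell^2$ with entries in $(0,1)$, a Lipschitz retraction $R$ of $Y\oplus\ell^2$ onto $Y\times Z$ with $\|Rx\|\le\|x\|$, and a sequence satisfying*
$$y_{j+1}=(1-\lambda_j)y_j+\lambda_j(W_j\oplus\Delta^{l_j})Ry_j,$$
*such that*
$$y_j-Ry_j\to0,\qquad Ry_j=c_j(m(\tau_j),\chi_j),\qquad\tfrac13\le c_j\le1,\qquad\|\chi_j\|\le1.\tag{2.9}$$

*Proof* (1) *Construction of the sequence.* Put $d_j=\|W_jm(\tau_j)-m(\tau_j)\|$, let $d(s)=d_j$ on $[\tau_j,\tau_{j+1})$, and define
$$\rho(t)=\sqrt{\eta_0}\,\mathrm e^{-t/2}+\int_0^\infty\mathrm e^{-|t-s|/2}(\|m'(s)\|+d(s))\,ds.$$
By (2.8) and the inequalities of Young and Cauchy–Schwarz,
$$0<\rho(t)\le\mathrm e^{|t-s|/2}\rho(s),\qquad\sup\rho^2+\int_0^\infty\rho^2\lesssim\eta_0.$$
In particular, $\rho(t)\to0$. Since $\ell_i\ge1$, we also have $\|m'\|\lesssim\rho$ almost everywhere. Take $\eta_0$ small enough that $\rho\le1$, and write $\rho_j=\rho(\tau_j)$.

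For $t\in[4i,4i+4]$, put
$$\chi(t)=\rho(4i)\min\{1,\operatorname{dist}(t,4\mathbb Z)\}e_{i+2},\qquad\omega(t)=\frac{(m(t),\chi(t))}{\|(m(t),\chi(t))\|}.$$
Then $\|\chi\|+\|\omega'\|\lesssim\rho$. Choose the entry of $\Delta$ at $e_{i+2}$ so that its $l_j$th power is at least $1/2$ for the finitely many $j$ with $\tau_j\in[4i,4i+4]$. The first two entries are arbitrary in $(0,1)$.

Let $y_1$ be the unit vector in the direction $(m(0),\rho(0)(e_0+e_1))$. With $B_j=W_j\oplus\Delta^{l_j}$, define
$$b_j=\|y_j\|\omega(\tau_j),\qquad y_{j+1}=(1-\lambda_j)y_j+\lambda_jB_jb_j.$$
Then $\|y_j\|\le1$ and $\|B_jb_j-b_j\|\lesssim d_j+\rho_j$.

Let $g_j$ be the distance from $y_j$ to the ray through $\omega(\tau_j)$. Distance to a ray is convex, and $\|\omega(\tau_{j+1})-\omega(\tau_j)\|\lesssim\lambda_j\rho_j$. Hence
$$g_{j+1}-(1-\lambda_j)g_j\lesssim\lambda_j(d_j+\rho_j).$$
Iterating, and using $g_1\lesssim\rho(0)$, gives
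$$\|y_j-b_j\|\le2g_j\lesssim\mathrm e^{-\tau_j}\rho(0)+\int_0^{\tau_j}\mathrm e^{s-\tau_j}(d(s)+\rho(s))\,ds\lesssim\rho_j.\tag{2.10}$$
Because $W_j$ is an isometry,
$$\begin{aligned}\|y_j\|^2-\|y_{j+1}\|^2&=\lambda_j(\|b_j\|^2-\|B_jb_j\|^2)+\lambda_j(1-\lambda_j)\|y_j-B_jb_j\|^2\\&\lesssim\lambda_j(\rho_j^2+d_j^2).\end{aligned}$$
The sum of the right sides is $\lesssim\eta_0$. For small $\eta_0$ we obtain $\|y_j\|\ge1/2$. Thus (2.9) holds with $b_j$ in place of $Ry_j$.

(2) *Separation of the points.* Here $c>0$ may depend on $\bar\lambda$ and may change from line to line. All $\ell^2$-coordinates of $y_j$ are nonnegative. We claim that, if $\tau_j\in[4i,4i+4)$, the coordinates at $e_i$ and $e_{i+1}$ are at least $c\rho_j$.

The coordinates at $e_0,e_1$ start at size at least $\rho(0)/2$. The coordinate at $e_{h+2}$ receives total input at least $\rho(4h)/6$ from the steps starting in $[4h+1,4h+3]$, since their weights sum to at least 1. During a time of at most 12, an input is multiplied by a factor at least $\exp(-12/(1-\bar\lambda))$. This proves the claim, and therefore
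$$\operatorname{dist}(y_j,Y\times Z)\ge c\rho_j.\tag{2.11}$$

Let $k>j$. From step $j$ onward, the coordinate at $e_{i+1}$ receives no input. Hence $\|y_k-y_j\|\ge c\rho_j(1-\mathrm e^{\tau_j-\tau_k})$. If $\tau_k-\tau_j<8$, then $\rho_k$ and $\rho_j$ are comparable. Otherwise, the claim gives a coordinate of $y_k$ of size at least $c\rho_k$ that vanishes in $y_j$. In either case,
$$\|y_k-y_j\|\ge c(\rho_j+\rho_k)\min\{1,\tau_k-\tau_j\}.\tag{2.12}$$

(3) *Construction of the retraction.* Define $\Psi$ to be the identity on $Y\times Z$, and put $\Psi y_j=b_j$. This map is well defined and Lipschitzian. For a pair consisting of $y_j$ and a point of $Y\times Z$, use (2.10) and (2.11). For $y_j,y_k$ with $\tau_k-\tau_j\ge1$, use (2.10) and (2.12). For $0\le\tau_k-\tau_j<1$, use (2.12) and
$$\|b_k-b_j\|\lesssim\|y_k-y_j\|+\rho_j(\tau_k-\tau_j).$$

By Kirszbraun's theorem [17], a Lipschitz map from a subset of a Hilbert space into a Hilbert space has a Lipschitz extension to the whole space. Extend $\Psi$ in this way.

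Let $\pi$ act as the identity on $Y$, and on $\ell^2$ by
$$(\pi z)_i=\max\Big\{0,\ z_i-\sup_{h\ne i}|z_h|\Big\}.$$
Each coordinate is 2-Lipschitzian, and at most one is nonzero at any point. Thus $\pi$ is a Lipschitz retraction onto the cone $Y\times Z$.

Finally, let $Rx$ be the projection of $\pi\Psi x$ onto the closed ball of radius $\|x\|$ about zero. This projection is 1-Lipschitzian in the point and in the radius. So $R$ is a Lipschitz retraction onto $Y\times Z$ that does not increase norms. Since $\|b_j\|=\|y_j\|$, we have $Ry_j=b_j$. □

## 3 Split feasibility problem

We work under the following assumptions.

1. The operator $A:H_1\to H_2$ is nonzero, bounded and linear, and $\Gamma\ne\emptyset$.
2. The mappings $S,T$ are uniformly $L$-Lipschitzian and satisfy (2.1) with $\kappa,\{\nu_n\},\{\mu_n\},\zeta$. In addition:

   (i) both mappings are demi-closed at the origin;

   (ii) $\sum_n(\alpha_n+\beta_n)(\nu_{k_n}+\mu_{k_n})<\infty$;

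   (iii) $\int_1^\infty t\,dt/\zeta(t)=\infty$.

**Theorem 3.1** *Under these assumptions, let $x_1\in H_1$ and let $\{x_n\},\{u_n\}$ be given by (1.2), where*

(iv) $\limsup\alpha_n<1-\kappa$ *and* $\limsup\beta_n<1-\kappa$.

(I) *If $\alpha$ and $\beta$ are uniformly nonresonant, then $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Gamma$.*

(II) *If $\beta$ is uniformly nonresonant, $\alpha$ is nonresonant, and $S$ is semi-compact, then both sequences converge strongly to the same point of $\Gamma$. This conclusion does not require (i).*

*Proof of conclusion (I)* By Proposition 2.3, the sets $C=F(S)$, $D=A^{-1}F(T)$ and $\Gamma=C\cap D$ are closed and convex. Put
$$r_n=\|S^{k_n}u_n-u_n\|,\qquad s_n=\frac{\|T^{k_n}Ax_n-Ax_n\|}{\|A\|},\qquad E_n=\alpha_nr_n^2+\beta_ns_n^2.$$
Then $\|u_n-x_n\|\le\beta_ns_n$ and $\|x_{n+1}-u_n\|=\alpha_nr_n$.

(1) *Basic estimates.* By (2.2), for $q\in D$,
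$$\|u_n-q\|^2\le\|x_n-q\|^2-\beta_n(1-\kappa-\beta_n)s_n^2+\frac{\beta_n}{\|A\|^2}\big(\nu_{k_n}\zeta(\|Ax_n-Aq\|)+\mu_{k_n}\big),\tag{3.1}$$
and for $q\in C$,
$$\|x_{n+1}-q\|^2\le\|u_n-q\|^2-\alpha_n(1-\kappa-\alpha_n)r_n^2+\alpha_n\big(\nu_{k_n}\zeta(\|u_n-q\|)+\mu_{k_n}\big).\tag{3.2}$$

Fix $p\in\Gamma$, and list $\|x_1-p\|^2,\|u_1-p\|^2,\|x_2-p\|^2,\dots$ as $X_1,X_2,\dots$. Put $g(s)=1+\zeta((1+\|A\|)\sqrt s)$. By (ii) and (iv), for large $j$,
$$X_{j+1}\le X_j+b_jg(X_j),\qquad b_j\ge0,\quad\sum b_j<\infty.$$
Since $g$ is increasing, $\Phi(s)=\int_0^sdt/g(t)$ satisfies $\Phi(X_{j+1})\le\Phi(X_j)+b_j$. Condition (iii) gives $\Phi(\infty)=\infty$, so $\{X_j\}$ is bounded. (This is the usual Bihari comparison argument.)

Fix a closed ball $\mathcal B$ containing both sequences. The last terms of (3.1) and (3.2) are now summable for each fixed $q$. It follows that
$$\lim\|x_n-p\|\text{ exists for every }p\in\Gamma,\qquad\sum E_n<\infty.\tag{3.3}$$
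In particular, $u_n-x_n\to0$ and $x_{n+1}-x_n\to0$.

Below, $o(1)$ tends to zero as $m\to\infty$, uniformly in $n\ge m$. If $\alpha([m,n])\le K$, then
$$\sum_{j=m}^n\alpha_jr_j\le\Big(K\sum_{j\ge m}E_j\Big)^{1/2}=o(1).$$
The same holds for $\beta$ and $s_j$. Together with (3.1), (3.2) and boundedness, this shows that for fixed $q$ and $K$,
$$\|x_{n+1}-q\|^2\le\|x_m-q\|^2+o(1)\quad\text{if}\quad\begin{cases}q\in D\text{ and }\alpha([m,n])\le K,\text{ or}\\q\in C\text{ and }\beta([m,n])\le K.\end{cases}\tag{3.4}$$

(2) *Intervals with a large residual.* For each $\delta>0$, there are $\varepsilon,c'>0$ such that every interval $J$ satisfies
$$\begin{aligned}\inf_{n\in J}\|Su_n-u_n\|\ge\delta&\ \Longrightarrow\ c'\operatorname{cap}_\varepsilon(\alpha,J)\le E(J),\\\inf_{n\in J}\|TAx_n-Ax_n\|\ge\delta&\ \Longrightarrow\ c'\operatorname{cap}_\varepsilon(\beta,J)\le E(J).\end{aligned}\tag{3.5}$$

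Indeed, on a finite interval $I\subset J$, the path $\{u_n\}$ has length at most
$$\sum_{n\in I}(\alpha_nr_n+\beta_ns_n)\le(w(I)E(I))^{1/2}.$$
If this length exceeds the constant $c$ of Lemma 2.6, then $E(I)\ge c^2/w(I)$. Otherwise the lemma gives $E(I)\ge c\operatorname{rot}_\varepsilon(\alpha,I)$. Summing over disjoint intervals proves the first implication. For the second, use $G=T$ and $v_n=Ax_n$.

Since the tails of $\sum E_n$ vanish, we obtain the following statement.

> $(*)$ If $\alpha$ is uniformly nonresonant and $\delta>0$, there is $K$ such that $\alpha([m,n])<K$ whenever $m$ is sufficiently large and $\|Su_j-u_j\|\ge\delta$ for $m\le j\le n$. The corresponding statement holds for $\beta$ and $\|TAx_j-Ax_j\|$.

We will combine this with a consequence of demi-closedness. If $\mathcal G$ is weakly closed and $\mathcal G\cap\mathcal B\cap C=\emptyset$, then $\|Su_n-u_n\|$ is bounded away from zero over all large $n$ with $x_n\in\mathcal G$. Otherwise a subsequence would have a weak limit in that intersection. The same holds for $D$ and $\|TAx_n-Ax_n\|$.

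(3) *Every weak cluster point belongs to $C\cup D$.* Suppose that a weak cluster point $q$ lies in neither set. Separating $q$ from each set gives vectors $v_1,v_2$ such that
$$\mathcal G=\{x:|\langle x-q,v_i\rangle|\le1,\ i=1,2\}$$
misses $C\cup D$. There are arbitrarily large $m$ with $|\langle x_m-q,v_i\rangle|\le1/2$ for both $i$.

If $x_m,\dots,x_n\in\mathcal G$, then $(*)$ gives $w([m,n])\le2K$, with $K$ independent of $m,n$. Hence $\|x_{n+1}-x_m\|\le(2KE([m,n]))^{1/2}=o(1)$. For large $m$, this implies $x_{n+1}\in\mathcal G$. By induction, the sequence stays in $\mathcal G$ and $w([m,\infty))\le2K$. This contradicts $\sum w_n=\infty$.

(4) *Every weak cluster point belongs to $\Gamma$.* Suppose that $q\in D\setminus C$ is a weak cluster point. Let $p$ be its projection onto $\Gamma$, and put
$$\phi(x)=\frac{\langle x-p,q-p\rangle}{\|q-p\|^2},\qquad\mathcal P=\{x:\phi(x)\ge1/2\}.$$
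Since $\phi\le0$ on $\Gamma$, the weakly compact convex sets $C\cap\mathcal P\cap\mathcal B$ and $D\cap\mathcal P\cap\mathcal B$ are disjoint. Choose a continuous affine function $\psi$ that is at most $-2$ on the first and at least $2$ on the second. If the first is empty, take $\psi\equiv2$.

By step (3), $|\psi(x_n)|\ge1$ for all large $n$ with $x_n\in\mathcal P$. Put $\mathcal G=\mathcal P\cap\{\psi\ge0\}$. Since $x_{n+1}-x_n\to0$, for large $n$,
$$x_n\in\mathcal G,\quad x_{n+1}\in\mathcal P\quad\Longrightarrow\quad x_{n+1}\in\mathcal G.\tag{3.6}$$

There are arbitrarily large $m$ with $x_m\in\mathcal G$ and $\phi(x_m)\ge3/4$. Suppose that $x_m,\dots,x_n\in\mathcal G$. As $\mathcal G\cap\mathcal B\cap C=\emptyset$, statement $(*)$ gives $\alpha([m,n])<K$, so (3.4) applies to $q$. By (3.3), $\|x_{n+1}-p\|^2=\|x_m-p\|^2+o(1)$. The identity
$$\|x-p\|^2-\|x-q\|^2=(2\phi(x)-1)\|q-p\|^2$$
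now gives $\phi(x_{n+1})\ge\phi(x_m)-o(1)$.

For large $m$, we obtain $x_{n+1}\in\mathcal P$, and then $x_{n+1}\in\mathcal G$ by (3.6). Induction yields $\alpha([m,\infty))\le K$, a contradiction. The case $q\in C\setminus D$ is identical, with $\beta$ and the other alternative in (3.4).

(5) *Uniqueness of the cluster point.* If $p,q\in\Gamma$ are weak cluster points, (3.3) shows that $\langle x_n,p-q\rangle$ converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. This proves (I). □

*Proof of conclusion (II)* Statements (3.3)–(3.5) use neither demi-closedness nor nonresonance. If $\liminf\|Su_n-u_n\|>0$, then (3.5) makes $\operatorname{cap}_\varepsilon(\alpha,[m,\infty))$ finite for some $\varepsilon$ and $m$. By Remark 2.5, this contradicts nonresonance. Semi-compactness and continuity therefore give a subsequence $u_{n_i}\to q\in C$, and also $x_{n_i}\to q$.

Suppose that $q\notin D$. By continuity, $\|TAx-Ax\|$ is bounded away from zero on a ball of some radius $r>0$ about $q$. Choose a large $m$ with $\|x_m-q\|<r/2$. As long as $x_m,\dots,x_n$ lie in the ball, $(*)$ gives $\beta([m,n])<K$. Then (3.4) places $x_{n+1}$ in the ball. Hence $\beta([m,\infty))\le K$, a contradiction.

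Thus $q\in\Gamma$, and (3.3) gives $x_n\to q$ and $u_n\to q$. □

The nonresonance conditions are necessary even when $\kappa=\nu_n=\mu_n=0$.

**Theorem 3.2** *Let $\{k_n\}$ be arbitrary, and suppose that $\sup\alpha_n<1$ and $\sup\beta_n<1$. In each case below, there is a problem with $H_1=H_2$ separable, $A=\mathrm{Id}$ and $\Gamma=\{0\}$, whose mappings $S,T$ are quasi-nonexpansive, uniformly Lipschitzian and demi-closed at the origin, with the stated property.*

(I) *If $\alpha$ or $\beta$ is not uniformly nonresonant, some sequence generated by (1.2) does not converge weakly to $0$.*

(II) *If $\sum\beta_n=\infty$ and $\alpha$ is not nonresonant, then $S$ can be chosen semi-compact, while some sequence generated by (1.2) satisfies $\liminf\|x_n\|>0$.*

*Proof* We use the following observation. Let $Q$ be a Lipschitz retraction onto a set $\mathcal M$, with $\|Qx\|\le\|x\|$. Let $V$ be linear, with $\|V\|\le1$ and $V\mathcal M\subset\mathcal M$. Then $G=VQ$ satisfies $G^k=V^kQ$. It is therefore uniformly Lipschitzian and does not increase norms. Since $QG=G$, we also have
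$$v_i-Gv_i\to0\quad\Longrightarrow\quad v_i-Qv_i\to0\ \text{ and }\ v_i-Vv_i\to0.\tag{3.7}$$
Complex Hilbert spaces below are regarded as real ones.

*Proof of conclusion (I)* Suppose first that $\alpha$ is not uniformly nonresonant. If $\sum\alpha_n<\infty$, take $S=0$, $T=\mathrm{Id}$ and $x_1\ne0$. Then $x_n\to\prod(1-\alpha_n)x_1\ne0$.

We may thus assume $\sum\alpha_n=\infty$. There is an $\varepsilon$ for which every $K$ violates Definition 2.4(2). Choose $M_j\ge20$ with $\sum1/M_j$ sufficiently small. There are successive disjoint finite intervals $J_1,J_2,\dots$ with
$$\alpha(J_j)\ge5M_j,\qquad\operatorname{cap}_\varepsilon(\alpha,J_j)\le1/M_j.$$
To obtain $J_j$, take a violating interval for a sufficiently large $K$ and delete the indices up to the end of $J_{j-1}$. Lemma 2.7 gives times $\sigma^j_0<\dots<\sigma^j_{P_j+1}$.

(1) *A path driven by both steps.* Let $Y$ be a complex Hilbert space with an orthonormal basis consisting of vectors $f^j_i$ ($j\ge1$, $1\le i\le P_j$) and $g_j$ ($j\ge0$). Define a slow path by
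$$m(\sigma^j_0)=g_{j-1},\qquad m(\sigma^j_i)=f^j_i,\qquad m(\sigma^j_{P_j+1})=g_j.$$
It makes a quarter turn between consecutive times with the same $j$, and is stationary elsewhere.

Define diagonal unitary operators $U,U_0$ on $Y$, with no eigenvalue equal to 1, as follows. At $f^j_i$, the eigenvalue of $U$ attains the minimum defining $\operatorname{rot}_\varepsilon(\alpha,I(\sigma^j_{i-1},\sigma^j_{i+1}))$. The other eigenvalues of $U$, and all eigenvalues of $U_0$, are chosen close to 1. Put
$$\lambda_{2n-1}=\beta_n,\quad\lambda_{2n}=\alpha_n,\quad W_{2n-1}=U_0^{k_n},\quad W_{2n}=U^{k_n},\quad l_{2n-1}=l_{2n}=k_n.$$
Then $\tau_{2n}=\theta_n$.

Each basis vector occurs in $m(\tau_h)$ for only finitely many $h$. Hence the eigenvalues chosen close to 1 can be made to contribute arbitrarily little to (2.8). By (2.6), the remaining contributions total $\lesssim\sum1/M_j$. Lemma 2.8 therefore supplies $\Delta$, $R$ and $\{y_h\}$.

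(2) *A path driven only by the $S$-steps.* Let $s(t)$ be the measure of $[0,t]\cap\bigcup_n[\theta_n,\theta_n+\alpha_n]$. This function is nondecreasing and 1-Lipschitzian, and
$$s(\theta_n)=\tilde\tau_n:=\sum_{i<n}\alpha_i,\qquad s(\sigma^j_{P_j})-s(\sigma^j_1)\ge5M_j-3M_j=2M_j.$$

Let $\tilde Y$ be the orthogonal sum of a real line with unit vector $e_*$ and a complex Hilbert space with orthonormal basis $\tilde g_0,\tilde g_1,\dots$. Define a slow path $\tilde m$ which, starting at time $s(\sigma^j_1)$, turns from $\tilde g_{j-1}$ to $e_*$ and then to $\tilde g_j$. Each turn takes time $M_j$, and the path is stationary elsewhere. Thus
$$\langle\tilde m(\tilde\tau_n),e_*\rangle\ne0\quad\Longrightarrow\quad\theta_n\in(\sigma^j_1,\sigma^j_{P_j})\text{ for some }j.\tag{3.8}$$

Let $\tilde U$ fix $e_*$ and multiply each $\tilde g_j$ by a unimodular number different from 1. If these numbers are sufficiently close to 1, Lemma 2.8 applies with weights $\alpha_n$, exponents $k_n$ and isometries $\tilde U^{k_n}$. It supplies $\tilde\Delta$, $\tilde R$ and $\{\tilde y_n\}$.

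(3) *The mappings.* Let $H_1=H_2=(Y\oplus\ell^2)\oplus(\tilde Y\oplus\ell^2)$. Write $h(x)$ for the $e_*$-coordinate of $x$, and $\xi(x)$ for its component in the closed complex span of the $f^j_i$. Put
$$\mathcal M=\{x\in(Y\times Z)\times(\tilde Y\times Z):|h(x)|\le3\|\xi(x)\|\}.$$
Define $Q$ by first applying $R\oplus\tilde R$ and then truncating $h$ to $[-3\|\xi\|,3\|\xi\|]$. This is a Lipschitz retraction onto $\mathcal M$ that does not increase norms. The operator $V=U\oplus\Delta\oplus\tilde U\oplus\tilde\Delta$ maps $\mathcal M$ into itself. Set
$$S=VQ,\qquad T=\big((U_0\oplus\Delta)R\big)\oplus\mathrm{Id}.$$
Both mappings are uniformly Lipschitzian.

Suppose that $v_i\rightharpoonup v$ and $v_i-Sv_i\to0$. By (3.7), $Vv=v$, so $v\in\mathbb Re_*$. Also $\varepsilon\|\xi(v_i)\|\le\|v_i-Vv_i\|\to0$. Since $v_i-Qv_i\to0$, the definition of $\mathcal M$ gives $h(v_i)\to0$. Hence $v=0$. Thus $F(S)=\{0\}$, and $S$ is demi-closed at the origin and quasi-nonexpansive.

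The operator $U_0\oplus\Delta$ has no nonzero fixed vector. So (3.7) likewise shows that $T$ is demi-closed at the origin, with $F(T)=\{0\}\oplus(\tilde Y\oplus\ell^2)$. It is quasi-nonexpansive because it does not increase the norm of the first component and fixes the second. In particular, $\Gamma=\{0\}$.

(4) *The orbit.* By (2.9) and (3.8), $(Ry_{2n},\tilde R\tilde y_n)\in\mathcal M$ for every $n$: either its $h$-coordinate vanishes, or $\|\xi\|\ge1/3$ and $|h|\le1$. Starting from $x_1=(y_1,\tilde y_1)$, induction in (1.2) gives
$$x_n=(y_{2n-1},\tilde y_n),\qquad u_n=(y_{2n},\tilde y_n).$$
Every time at which $\tilde m=e_*$ is within 1 of some $\tilde\tau_n$. Since $M_j\to\infty$, (2.9) gives $\limsup h(x_n)\ge1/3$. Thus $x_n\not\rightharpoonup0$.

If $\beta$ is the sequence that fails the condition, interchange the roles of $(\alpha,S)$ and $(\beta,T)$. Then $\theta_n=\tau_{2n-1}$, and $U$ acts at the odd half-steps. The construction is otherwise unchanged, except that $u_n=(y_{2n},\tilde y_{n+1})$.

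*Proof of conclusion (II)* Choose $\varepsilon$ with $\operatorname{cap}_\varepsilon(\alpha,\mathbb N)<\infty$, and take $M$ large. By Remark 2.5, some infinite interval $J$ has $\operatorname{cap}_\varepsilon(\alpha,J)\le1/M$.

Carry out step (1) above with this one interval. The basis of $Y$ is now $g_0,f_1,f_2,\dots$. All eigenvalues of $U$, except the one at $g_0$, are at distance at least $\varepsilon$ from 1. Hence $\mathrm{Id}-U$ is bounded below.

On $Y\oplus\ell^2$, put $\mathcal M=\{(y,z)\in Y\times Z:\|z\|\le\|y\|\}$. Define $Q$ by applying $R$ and then projecting the second component onto the ball about zero whose radius is the norm of the first. Set
$$S=(U\oplus\Delta)Q,\qquad T=(U_0\oplus\Delta)R.$$
As before, these mappings are uniformly Lipschitzian, quasi-nonexpansive and demi-closed at the origin, with $F(S)=F(T)=\{0\}$.

If $v_i-Sv_i\to0$, then (3.7) forces the $Y$-component of $v_i$ to tend to zero. The constraint defining $\mathcal M$ then forces $v_i\to0$. Thus $S$ is semi-compact.

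Finally, (2.9) gives $Ry_j\in\mathcal M$ for all $j$. Hence $x_n=y_{2n-1}$ and $u_n=y_{2n}$ solve (1.2), and $\liminf\|x_n\|\ge1/3$. □

We next specialize to the exponents used in [5].

**Theorem 3.3** *Let $k_n=n$.*

(a) *A step sequence is uniformly nonresonant, whatever the other sequence is, if its lower limit is positive or if it is nonincreasing with infinite sum.*

(b) *Let $\beta_n$ be a constant in $(0,1-\kappa)$, and let $\sup\alpha_n<1-\kappa$. The iteration converges weakly to a solution, for all data satisfying assumptions 1 and 2 and all starting points, if and only if $\alpha$ is uniformly nonresonant. It converges strongly to a solution for all such data with $S$ semi-compact if and only if $\alpha$ is nonresonant.*

(c) *For arbitrary null sequences $\{\nu_n\},\{\mu_n\}$, there are nonincreasing steps $\alpha_n=\beta_n$ that are uniformly nonresonant and satisfy (ii) and (iv).*

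*Proof* (a) Since $|1-z|\le|1-z^n|+|1-z^{n+1}|$ on the unit circle,
$$\operatorname{rot}_\varepsilon(a,\{n,n+1\})\ge\tfrac12\varepsilon^2\min\{a_n,a_{n+1}\}.$$
Also $w(\{n,n+1\})\le4$. Splitting the consecutive pairs into two families of disjoint pairs gives
$$\operatorname{cap}_\varepsilon(a,J)\ge\frac{\varepsilon^2}{32}\sum_{n,n+1\in J}\min\{a_n,a_{n+1}\}.$$
This proves the assertion when $\liminf a_n>0$. For nonincreasing $a$, the sum is at least $a(J)-1$.

(b) Combine (a) with Theorems 3.1 and 3.2.

(c) Choose $N_1<N_2<\cdots$ with increasing gaps and $\nu_n+\mu_n\le2^{-j}$ for $n\ge N_j$. Put $\alpha_n=\beta_n=(1-\kappa)/(2(N_{j+1}-N_j))$ for $N_j\le n<N_{j+1}$, and use $(1-\kappa)/2$ before $N_1$. Each block contributes $(1-\kappa)/2$ to $\sum\alpha_n$ and at most $2^{-j}$ to the series in (ii). Now apply (a). □

**Example 3.4** Let $k_n=n$ and $\kappa=0$. Put $\alpha_n=1/2$ on a set $\mathcal N\subset\mathbb N$ and $\alpha_n=0$ elsewhere. Unless stated otherwise, $\beta_n$ is a constant $b\in(0,1)$.

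(1) *Even numbers.* Taking $z=-1$ gives $\operatorname{cap}_\varepsilon(\alpha,\mathbb N)=0$. Both convergence guarantees fail.

(2) *Odd numbers.* For odd $N\ge3$, the choice $z=-\mathrm e^{\pi\mathrm i/N}$ gives
$$\operatorname{cap}_1(\alpha,[N,N+l])\le(l+1)(\pi l/N)^2.$$
Letting $N\to\infty$ for each fixed $l$ shows that $\alpha$ is not uniformly nonresonant.

It is, however, nonresonant. Let $I_j=[j^2,(j+1)^2)$, $j\ge2$. For $|z|=1$ and $|1-z|\ge\varepsilon$, write $z^2=\mathrm e^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$. If $|\vartheta|\le\varepsilon/(j+1)^2$, then $|1-z^n|\ge\varepsilon/2$ for every odd $n\in I_j$. Otherwise, take $l=\min\{\lfloor j/2\rfloor,\lfloor\pi/|\vartheta|\rfloor\}$. Then
$$|1-z^n|+|1-z^{n+2l}|\ge|1-\mathrm e^{\mathrm il\vartheta}|\gtrsim\varepsilon/j.$$
At least $j/2$ odd integers $n$ have both $n$ and $n+2l$ in $I_j$. In either case, $\operatorname{rot}_\varepsilon(\alpha,I_j)\gtrsim\varepsilon^2/j$. Since $w(I_j)\lesssim j$, summing over $j$ gives infinite capacity.

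Thus strong convergence holds whenever $S$ is semi-compact, although weak convergence can fail without semi-compactness.

(3) *Triangular numbers.* The numbers $p_j=j(j+1)/2$ satisfy $p_j-2p_{j+1}+p_{j+2}=1$. Hence
$$|1-z|\le|1-z^{p_j}|+2|1-z^{p_{j+1}}|+|1-z^{p_{j+2}}|,$$
and $\operatorname{rot}_\varepsilon(\alpha,[p_j,p_{j+2}])\ge\varepsilon^2/12$. If $\beta=\alpha$, these intervals have $w=3$. Both sequences are then uniformly nonresonant, and weak convergence holds.

Now let $\beta_n\equiv b$, and take $J=[p_j,p_{j+l}]$ with $j\ge2$. A subinterval containing at most one triangular number has $\operatorname{rot}_1=0$, by a suitable choice of root of unity. Every other subinterval has $w\ge bj$. Thus $\operatorname{cap}_1(\alpha,J)\le l/(bj)$, while $\alpha(J)=(l+1)/2$. Uniform nonresonance fails. The additional $T$-steps therefore destroy the guarantee of weak convergence.

**Remark 3.5** Theorem 3.1 of [5] follows from Theorems 3.1 and 3.3(a) with $\kappa=0$. Its summability assumption implies (ii), and its quadratic bound on $\zeta$ implies (iii). The present assumptions also allow, for example,
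$$k_n=n,\qquad\alpha_n=\beta_n=\frac1{n+1},\qquad\nu_n=\mu_n=\frac1{\log^2(n+1)},\qquad\zeta(t)=t^2\log(1+t).$$
Taking $\kappa>0$ covers the mappings considered in [6, 7]. The necessity statements concern the nonresonance conditions; we do not claim that (ii), (iii) or (iv) is necessary.
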